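# Propositional Defeasible Logic with Specificity has Superlinear Deterministic Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference in propositional defeasible logic takes linear time when the priorities among rules are listed in the theory. We show that this does not extend to priorities determined by Nute's test of defeasible specificity. Inference stays in polynomial time, but every deterministic word RAM algorithm needs $\Omega(N^{3/2}/\log^{10}N)$ steps in the worst case on theories of $N$ symbols. The bound uses no complexity assumption. It holds for theories, possibly cyclic, that consist of one fact and rules of the forms $p\Rightarrow q$ and $p\Rightarrow\neg q$. We also show that polynomial-time inference needs only $O(N^{3/2})$ bits of memory.

## 1 Introduction

Maher [13] proved that the conclusions of a propositional defeasible theory can be computed in linear time. In his logic the author of a theory states which rules override which. Linear transformations [2] remove these priorities, and a propagation algorithm finishes the computation.

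In the systems from which that logic descends, priorities need not be stated. Inheritance networks [12] prefer the more specific of two conflicting links. Nute's logics with defeasible specificity [15, 16, 6] prefer one rule to another when the second body can be derived from the first, and demonstrably not conversely. Maher lists the move from implicit specificity to explicit priority among the differences between inheritance networks and his logic. He also credits the success of the transformations partly to the fact that priorities are static. This raises the question of whether the linear bound depends on that move.

Earlier work does not answer it. Selman and Levesque [19] separate tractable from NP-hard forms of path-based inheritance, and Delgrande and Schaub [7] compile another notion of specificity into other formalisms. Neither gives a lower bound for a tractable logic. It is easy to see that a list of all implicit priorities can be long, but an algorithm need not produce such a list.

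In this paper we give Maher's inference rules the priorities defined by Nute's test. The resulting logic is decidable in cubic time. We prove that deterministic random access machines need $\Omega(N^{3/2}/\log^{10}N)$ steps to decide a single conclusion. More generally, suppose that the smaller side of every conflict has at most $d$ rules, where $\log^8N\le d\le\sqrt N/\log^3N$. Then they need $\Omega(Nd/\log^7N)$ steps, while $O(Nd)$ bits of memory suffice for polynomial time. The hard theories have the syntax of inheritance networks, with cycles allowed. We know of no earlier unconditional superlinear time bound for a tractable propositional defeasible logic.

The proof simulates a long computation by a short theory and then diagonalizes. Adachi, Iwata and Kasai [1] used this method for pebble games, and it has since been applied to consistency tests [3]. Unconditional bounds are also known for Weisfeiler–Leman equivalence [17]. In those problems the exponent comes from a parameter $k$, the number of pebbles or the dimension. A propositional theory has no such parameter, and we use its implicit priorities as the memory of the simulated machine. That cyclic circuits can simulate random access is due to Heath, Kolesnikov and Ostrovsky [11] and Heath [10], whose use of eagerly evaluated multiplexers we borrow. Their circuits are at least as large as the computation is long, whereas our theories must be smaller.

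Section 2 defines the logic. Section 3 shows that a small theory can run many communicating copies of a circuit. Section 4 makes these copies simulate a machine, and derives the lower and upper bounds. Section 5 discusses which features of the logic are responsible.

## 2 Defeasible Logic with Specificity

### 2.1 An Informal Presentation

Consider the fact $whale$ and the rules
$$whale\Rightarrow mammal,\qquad t:\ whale\Rightarrow aquatic,\qquad s:\ mammal\Rightarrow\neg aquatic .$$
Both $t$ and $s$ apply. To compare them, we put the actual facts aside and reason twice. Assuming only $whale$, we can prove $mammal$. Assuming only $mammal$, we can show that $whale$ is unprovable. So $t$ is more specific than $s$, and we conclude $aquatic$.

Each rule body thus gives a hypothetical *context*, in which all the rules are available. Conflicts inside a context are resolved by the same test.

### 2.2 Formal Definition

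We use the notation of [13]. The complement of a literal $q$ is ${\sim}q$. A rule $r$ has a finite set $A(r)$ of literals as its body and a literal as its head. It is strict ($\to$), defeasible ($\Rightarrow$) or a defeater ($\leadsto$). For a set $R$ of rules, $R[q]$ is the set of rules with head $q$. Of these, $R_s[q]$ are the strict rules, and $R_{sd}[q]$ are the strict and defeasible rules.

A *theory* is a pair $D=(F,R)$, where $F$ is a finite set of literals, the facts, and $R$ is a finite set of rules. Its *size* is its number of symbols. Its *conflict degree* is
$$\max_p\ \min\bigl(|R[p]|,\ |R[\neg p]|\bigr),$$
where $p$ ranges over atoms. Its *contexts* are $F$ and the sets $A(r)$ for $r\in R$.

A *network* is a theory whose only fact is an atom, and whose rules all have the form $p\Rightarrow q$ or $p\Rightarrow\neg q$ for atoms $p,q$. Cycles are allowed.

### 2.3 Proof Theory

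A *line* has the form $X:\pm\Delta q$ or $X:\pm\partial q$, where $X$ is a context. The tags $\Delta$ and $\partial$ stand for definite and defeasible provability, and a minus sign for demonstrated unprovability. Relative to a set of lines, we say that

- $r$ is *applicable in $X$* if the set contains $X:+\partial q$ for every $q\in A(r)$;
- $r$ is *discarded in $X$* if the set contains $X:-\partial q$ for some $q\in A(r)$;
- $t\succ s$ if $s$ is applicable in $A(t)$ and $t$ is discarded in $A(s)$;
- $t\nsucc s$ if $s$ is discarded in $A(t)$ or $t$ is applicable in $A(s)$.

Thus $t\nsucc s$ means that $t\succ s$ has been shown to fail.

A *derivation* is a finite sequence of lines, each of which meets the corresponding condition below relative to the lines before it.

- $X:+\Delta q$. Either $q\in X$, or some $r\in R_s[q]$ has $X:+\Delta q'$ for all $q'\in A(r)$.
- $X:-\Delta q$. We have $q\notin X$, and every $r\in R_s[q]$ has $X:-\Delta q'$ for some $q'\in A(r)$.
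- $X:+\partial q$. Either $X:+\Delta q$, or all of the following hold:
  1. some rule in $R_{sd}[q]$ is applicable in $X$;
  2. $X:-\Delta{\sim}q$;
  3. for every $s\in R[{\sim}q]$, either $s$ is discarded in $X$, or some $t\in R_{sd}[q]$ is applicable in $X$ and has $t\succ s$.
- $X:-\partial q$. We have $X:-\Delta q$, and at least one of the following holds:
  1. every rule in $R_{sd}[q]$ is discarded in $X$;
  2. $X:+\Delta{\sim}q$;
  3. some $s\in R[{\sim}q]$ is applicable in $X$, and every $t\in R_{sd}[q]$ is discarded in $X$ or has $t\nsucc s$.

These are the inference rules of [13], with specificity in place of the superiority relation. We write $D\vdash\pm\partial q$ if $F:\pm\partial q$ occurs in a derivation. The *inference problem* is to decide, given $D$ and $q$, whether $D\vdash+\partial q$.

The logic is coherent, as it is with explicit priorities [4].

**Proposition 1.** *No two derivable lines differ only in their sign.*

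*Proof.* Derivations can be concatenated, so otherwise there is a shortest derivation containing two such lines. Let $P$ be its set of lines other than the last. All conditions are monotone, so the conditions for both lines hold relative to $P$. By minimality, no rule is both applicable and discarded in one context relative to $P$. Hence no pair has both $t\succ s$ and $t\nsucc s$.

The two conditions for $\Delta$ are then contradictory. For $\partial$, the set $P$ contains $X:-\Delta q$, so it does not contain $X:+\Delta q$. All three numbered conditions for $+\partial$ therefore hold, and each contradicts the condition for $-\partial$ with the same number. ∎

In a network every context is $\{x\}$ for an atom $x$. We say that $p$ is *proved* or *refuted under $x$* if $\{x\}:+\partial p$ or $\{x\}:-\partial p$, respectively, is derivable. The atom $x$ is proved under $x$. The line $\{x\}:-\Delta q$ is immediate for every literal $q\ne x$, and we use this without mention.

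## 3 Rings of Circuits

A *circuit* consists of input wires and NOR gates of any fan-in, and may contain cycles. We identify a gate with its output wire. A gate *settles* to 0 once one of its inputs has settled to 1. It settles to 1 once all its inputs have settled to 0.

Constants, complement $\overline g$, conjunction and disjunction are built from NOR gates in the usual way. An acyclic subcircuit computes its usual function once its inputs have settled. In addition, a conjunction settles to 0 as soon as one input does, and a disjunction settles to 1 as soon as one input does.

**Definition 1.** A *ring* consists of three circuits $C_0,C_1,C_2$, indexed modulo 3. The inputs of each are $\ell$ *identifier wires* and some *ports*. A port $p$ of $C_\theta$ comes with

- a set $S_p\subseteq\{0,1\}^\ell$ of *sources*;
- a set $V_p$ of wires of $C_{\theta+1}$, its *visible wires*;
- a *selector* wire $sel_{p,x}$ of $C_\theta$ for each $x\in S_p\cup V_p$.

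For $c\in\{0,1\}^\ell$, the *unit* $(\theta,c)$ is a copy of $C_\theta$ whose identifier wires have settled to $c$. Gates settle as above. Port $p$ settles to the value $\beta$ in this unit once there are $c'\in S_p$ and $v\in V_p$ such that

1. in this unit, $sel_{p,c'}$ and $sel_{p,v}$ have settled to 1, and all other selectors of $p$ have settled to 0; and
2. in the unit $(\theta+1,c')$, the wire $v$ has settled to $\beta$.

The *size* of the ring is the number of wires and gate inputs in its three circuits, plus $\ell\sum_p(|S_p|+|V_p|)$.

A ring may have very many units, but each circuit is counted only once in its size. The next theorem shows that networks have the same economy.

**Theorem 1.** *Given a ring, a unit $(\theta^*,c^*)$ and a wire $q$ of $C_{\theta^*}$, one can construct in linear time a network $D$ of linear size with the following properties.*

1. *If $q$ settles to 1 in that unit then $D\vdash+\partial q$. If it settles to 0 then $D\vdash-\partial q$.*
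2. *The conflict degree of $D$ is at most the larger of 1 and $\max_p\min(|S_p|,|V_p|)$.*

*Proof.* Take one copy of each circuit. For each port $p$ of $C_{\theta-1}$, add

- a gate $e_{p,c}$ for each $c\in S_p$, called a *trigger* of type $\theta$ with identifier $c$;
- a gate $f_{p,v}$ for each $v\in V_p$, called a *probe* of type $\theta$.

Add one more trigger $e^*$, of type $\theta^*$ and identifier $c^*$, which as a gate is the constant 0. Let $E_\theta$ and $\Phi_\theta$ be the sets of triggers and probes of type $\theta$. The new gates are defined as follows, where $p$ is a port of $C_{\theta-1}$:
$$
\begin{aligned}
on_\theta&=\bigvee E_\theta, &
e_{p,c}&=on_{\theta-1}\wedge\overline{stop_{\theta+1}}\wedge sel_{p,c},\\
stop_\theta&=on_\theta\vee\bigvee\Phi_\theta,\qquad &
f_{p,v}&=(act_{\theta-1}\wedge sel_{p,v})\vee(act_\theta\wedge v),\\
act_\theta&=on_\theta\wedge\overline{on_{\theta-1}}.
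\end{aligned}
$$
Replace the $j$th identifier wire of $C_\theta$ by the disjunction of those triggers in $E_\theta$ whose identifier has $j$th bit 1. Expand all these formulas into fresh NOR gates.

The atoms of $D$ are the gates, the ports and one new atom $u$. The fact is $e^*$. The rules are
$$
\begin{array}{ll}
x\Rightarrow u & \text{for each atom } x\ne u,\\
u\Rightarrow g & \text{for each gate } g,\\
g'\Rightarrow\neg g & \text{for each input } g' \text{ of each gate } g,\\
e_{p,c}\Rightarrow p & \text{for each port } p \text{ and } c\in S_p,\\
f_{p,v}\Rightarrow\neg p\quad & \text{for each port } p \text{ and } v\in V_p.
\end{array}
$$
Each trigger feeds at most $\ell$ identifier gates, so the size and the construction time are linear. There is one rule for each gate and none for $\neg u$, which gives property 2. We prove property 1 in four steps.

*Gates.* Let $x\ne u$ be an atom and $g\ne x$ a gate. The atom $u$ is proved under $x$. If all inputs of $g$ are refuted under $x$, then all rules for $\neg g$ are discarded, so $g$ is proved under $x$.

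Suppose instead that an input $g'$ is proved under $x$. Then $s=(g'\Rightarrow\neg g)$ is applicable. The only rule for $g$ is $t=(u\Rightarrow g)$, and $t\nsucc s$ because $u$ is proved under $g'$. So $g$ is refuted under $x$. Thus every gate other than $x$ behaves under $x$ as a NOR gate, with "proved" for 1 and "refuted" for 0.

*Under a probe.* Let $f\in\Phi_\theta$. Under $f$, the atom $stop_\theta$ is proved. So all of $E_{\theta-1}$ is refuted, and then $on_{\theta-1}$ is refuted. It follows that

(A) under a probe of type $\theta$, every trigger of type $\theta$ is refuted.

*Under a trigger.* Let $e\in E_\theta$ have identifier $c$. Under $e$, both $on_\theta$ and $stop_\theta$ are proved. As before, all of $E_{\theta-1}$ is refuted, then $on_{\theta-1}$, and then all of $E_\theta\setminus\{e\}$. Hence $act_\theta$ is proved, while $act_{\theta-1}$ and $act_{\theta+1}$ are refuted. Since $\theta-2=\theta+1$, every probe of type $\theta-1$ is refuted. Therefore $stop_{\theta-1}$, which is $stop_{\theta+2}$, is refuted.

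Substituting these values into the definitions gives the following, all under $e$.

(B) The identifier wires of $C_\theta$ take the value $c$.

(C) For a port $p$ of $C_\theta$, each $e_{p,c'}$ and $f_{p,v}$ takes the value of its selector, if that selector has a value.

(D) For a port $p$ of $C_{\theta-1}$, each $f_{p,v}$ takes the value of $v$, if $v$ has a value.

*Ports.* We claim that if a wire settles to $\beta$ in a unit $(\theta,c)$, then it takes the value $\beta$ under every trigger $e$ of type $\theta$ with identifier $c$. We use induction on the order of settling. Identifier wires and gates have been dealt with.

Suppose that port $p$ settles by way of $c'$ and $v$. Put
$$t=(e_{p,c'}\Rightarrow p),\qquad s=(f_{p,v}\Rightarrow\neg p).$$
By induction and (C), these two rules are applicable in $\{e\}$, and all other rules for $p$ and $\neg p$ are discarded there. The atom $e_{p,c'}$ is a trigger of type $\theta+1$ with identifier $c'$. By induction and (D), $f_{p,v}$ takes the value $\beta$ under it.

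If $\beta=1$, then $s$ is applicable in $A(t)$, and $t$ is discarded in $A(s)$ by (A). So $t\succ s$, and $p$ is proved under $e$. If $\beta=0$, then $s$ is discarded in $A(t)$. So $t\nsucc s$, and $p$ is refuted under $e$. This proves the claim, and the case $e=e^*$ is property 1. ∎

## 4 The Lower Bound

A *program* runs on a deterministic word RAM. This machine has a constant number of $w$-bit registers and $2^w$ words of memory, initially zero. Its instructions are addition, subtraction, multiplication, division, shifts, bitwise operations, loads, stores and conditional jumps. It can also read a specified bit of a read-only input string, accept, and reject.

An *algorithm* for the inference problem is a program that finds the theory and the query already in its memory, with atoms given as integers. On theories of size $N$ it uses words of $\kappa_0\lceil\log N\rceil$ bits, for some constant integer $\kappa_0$. Logarithms are to base 2. The linear algorithm of [13] runs in this model.

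Throughout this section $a$ and $b$ are powers of two, and
$$T=ab^3,\qquad \lambda=\log T,\qquad b\ge\lambda .$$
We assume that $T$ is sufficiently large, and write $[n]=\{0,\dots,n-1\}$.

### 4.1 Transformations

We transform a program into a recurrence, and the recurrence into a ring.

**Definition 2.** A *recurrence* consists of a string $y\in\{0,1\}^{ab^2}$, extended by zeros, and an acyclic circuit $G$ of size $O(\lambda^2)$. Its *states* $\sigma_0,\dots,\sigma_{T-1}$ are strings of $O(\lambda^2)$ bits, given by
$$\sigma_0=G(0,y_0,\mathbf 0,\mathbf 0),\qquad \sigma_\tau=G\bigl(\tau,\ y_\tau,\ \sigma_{\tau-1},\ \sigma_{\rho(\sigma_{\tau-1})}\bigr).$$
Here $\rho(\sigma)$ is the number written in the first $\lambda$ bits of $\sigma$. We require $\rho(\sigma_\tau)\le\tau$ for all $\tau$.

So each step may look back at one earlier state of its choice. The following lemma is the standard path-copying construction; see, for example, [18].

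**Lemma 1.** *Fix a program $M$ and an integer $\kappa\ge1$, and let $w=\kappa\lambda$. One can construct in time $\lambda^{O(1)}$ a circuit $G$ that forms a recurrence with every $y$ and has the following property. If $M$, run with $w$-bit words on $y$, halts within $T/(3w)$ steps, then a designated bit of $\sigma_{T-1}$ says whether it accepted.*

*Proof.* Represent the memory by a complete binary tree of depth $w$, with shared subtrees. A state holds

- the field $\rho$, an input bit and a verdict bit;
- the registers, the program counter and a counter for the phase of the current instruction;
- a pointer to the current root, and a stack of at most $w$ pointers;
- one tree node, which is a pair of pointers or a memory word.

A pointer to a node is the index of the state that holds it. So a state has $O(w\lambda)$ bits.

For $\tau<ab^2$, the state $\sigma_\tau$ records $y_\tau$ and is otherwise zero. The node in $\sigma_0$ is zero, so the pointer 0 represents an all-zero subtree of any height.

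Later states simulate $M$. An input bit is read by looking back at the state that records it. A load or store follows the address from the root to a leaf, looking back at one node per step and pushing the pointers to the siblings. A store then creates a new leaf and new copies of its $w$ ancestors, one per step. Each copy points to the preceding state and to a sibling popped from the stack, and the last copy becomes the root. Other instructions take one step. After $M$ halts, its verdict is copied forward.

Each step is computed by a circuit of size $O(w^2+w\lambda)=O(\lambda^2)$, using schoolbook arithmetic. An instruction takes at most $2w+3$ steps. The simulation is therefore complete after $T/b+(2w+3)T/(3w)<T$ steps. ∎

Call the members of $[T]$ *addresses*, and divide them into $ab^2$ *blocks* of $b$ consecutive addresses. One unit will compute each block of states. A port delivers only one value to a unit, so the unit must spread its requests over different ports, although it learns them one at a time. We use replicated storage, as in shared-memory simulation [20], with polynomial hashing [21].

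Identify $[T]$ with the field of $2^\lambda$ elements. A *hash family* is a list of $2\lambda$ functions $h_l:[T]\to[32b]$. Each is obtained by keeping the low bits of the value of a polynomial of degree less than $2b$. The family is described by the coefficients and an irreducible polynomial for the field, in $O(b\lambda^2)$ bits. It is *good* if

(H1) no $h_l$ takes any one value more than $2\lambda$ times on a block;

(H2) every nonempty set $Q$ of at most $2b$ addresses has $|h_l(Q)|>|Q|/2$ for some $l$.

**Lemma 2.** *A good hash family exists.*

*Proof.* Choose all coefficients independently and uniformly. The values of one function at any $2b$ distinct addresses are then independent and uniform.

For a fixed block, function and value, (H1) fails with probability at most $\binom b{2\lambda}(32b)^{-2\lambda}\le T^{-10}$. There are $64\lambda T$ such triples.

For (H2), fix $Q$ of size $K$ and expose the values of one function on $Q$ in turn. Each repeats an earlier value with conditional probability at most $1/16$. So at least $K/2$ repeats occur with probability at most $2^K16^{-K/2}=2^{-K}$. This happens for all $2\lambda$ functions with probability at most $T^{-2K}$, and there are at most $T^K$ sets of size $K$.

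The total failure probability is at most $64\lambda T^{-9}+1/(T-1)<1$. ∎

A *bin* is a pair $\zeta=(l,z)$, where $l$ indexes a hash function and $z\in[32b]$. The address $\alpha$ *belongs to* the bins $(l,h_l(\alpha))$. A *channel* is a pair $\chi=(k,\zeta)$ of a *level* $k\in\{1,\dots,2\lambda\}$ and a bin. There are $64\lambda b$ bins and $O(b\lambda^2)$ channels. Order the channels by level, and in a fixed way within each level.

Requests for addresses are served by the *greedy rule*. A request for $\alpha$ considers the channels whose bin $\alpha$ belongs to, and claims the first one that no different address has claimed. Claims are permanent. This use of levels for online matching appears in [14].

**Lemma 3.** *With a good family, the greedy rule serves every sequence of at most $2b$ requests.*

*Proof.* A repeated request has the same outcome as the first request for that address. So each address claims at most one channel. Let $Q_k$ be the set of requested addresses that obtain no channel of level at most $k$. Then $|Q_0|\le2b$.

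If $\alpha\in Q_k$ and $k\ge1$, every channel $(k,(l,h_l(\alpha)))$ has been claimed, necessarily by a member of $Q_{k-1}\setminus Q_k$. By (H2), $|Q_{k-1}|-|Q_k|\ge|Q_k|/2$. Hence $|Q_{2\lambda}|\le2b(2/3)^{2\lambda}<2b/T<1$. ∎

**Lemma 4.** *Given a recurrence and a good hash family, one can construct a ring of size $O(ab^2\lambda^6)$, within the same time bound, in which designated wires of one unit settle to $\sigma_{T-1}$. Every port has $\min(|S_p|,|V_p|)=b$.*

*Proof.* The unit $(0,c)$, for $c\in[ab^2]$, is called *processor $c$*. It computes the states with addresses $cb,\dots,cb+b-1$. We also write $c$ as a triple $(o,i,j)\in[a]\times[b]\times[b]$.

*Packets.* For each bin $\zeta$, processor $c$ outputs a *packet* $\pi(c,\zeta)$. This has $2\lambda$ slots. It holds the record $(1,\tau,\sigma_\tau)$ for every address $\tau$ in block $c$ that belongs to $\zeta$, and its other slots are zero. By (H1) the records fit. A packet has $W=O(\lambda^3)$ bits. It is computed by an acyclic circuit that goes through the $b$ states and conditionally pushes each record onto the list.

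*Ports.* In the table below, a "port" is a bundle of $W$ ports, one for each bit position of a packet. They share sources and selectors, and each sees only wires in its own bit position. The indices $i',j'$ range over $[b]$, and $\zeta'$ over the bins. Identifiers are padded to a common length $\ell=O(\lambda)$.

| Circuit | Identifier | One port for each | Sources | Visible wires |
|---|---|---|---|---|
| $C_2$ | $(i,\zeta)$ | $(o,j)$ | processors $(o,i',j)$ | the packets of $C_0$, one for each $\zeta'$ |
| $C_1$ | $(j,\zeta)$ | $(o,i)$ | identifiers $(i,\zeta')$ | the ports $(o,j')$ of $C_2$ |
| $C_0$ | $c$ | $(\chi,o)$, with $\chi=(k,\zeta)$ | identifiers $(j',\zeta)$ | the ports $(o,i')$ of $C_1$ |

The circuits $C_2$ and $C_1$ contain only their ports and equality tests on their identifiers. Circuit $C_2$ selects $i'=i$ and $\zeta'=\zeta$. Circuit $C_1$ selects $\zeta'=\zeta$ and $j'=j$.

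Suppose that $\pi((o,i,j),\zeta)$ has settled in its processor. It then appears on port $(o,j)$ of the unit $(2,(i,\zeta))$, and next on port $(o,i)$ of the unit $(1,(j,\zeta))$. Therefore:

(∗) Let $\chi$ be a channel with bin $\zeta$. If a processor selects $i'=i$ and $j'=j$ on its port $(\chi,o)$, and $\pi((o,i,j),\zeta)$ has settled, then the port settles to that packet.

*The processor.* For each address $\tau$ of its block, in order, the processor makes two *fetches*. The first is for the state with address $\max(\tau-1,0)$. The second is for the state named by the field $\rho$ of the first result. It then applies a copy of $G$. For each position $m\in[b]$ in the block, the input bit $y_\tau$ is the disjunction of the tests $[c=c']$ over those $c'<ab$ with $y_{c'b+m}=1$.

Let $\alpha_1,\dots,\alpha_{2b}$ be the fetched addresses. Fetch $n$ is *remote* if $\alpha_n<cb$, and *local* otherwise. A local fetch is answered by an acyclic multiplexer over the states earlier in the block, which returns zero if none matches. This default is used only for $\tau=0$, where Definition 2 calls for it.

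An acyclic circuit applies the greedy rule to the remote fetches. Its $n$th stage receives $c$, $\alpha_n$ and the table of claims from the previous stage. It outputs the new table and bits $use_{n,\chi}$, where $use_{n,\chi}=1$ exactly when fetch $n$ is remote and is served by $\chi$.

The ports are connected as follows, with operations on strings taken bitwise:
$$
\begin{aligned}
busy_{0,\chi}&=0,\qquad busy_{n,\chi}=busy_{n-1,\chi}\vee use_{n,\chi},\\
addr_\chi&=\bigvee_n\bigl(use_{n,\chi}\wedge\overline{busy_{n-1,\chi}}\wedge\alpha_n\bigr),\\
out_\chi&=\bigvee_o\bigl([o=o_\chi]\wedge port_{\chi,o}\bigr),\\
reply_n&=\bigvee_\chi\bigl(use_{n,\chi}\wedge out_\chi\bigr).
\end{aligned}
$$
Here $(o_\chi,i_\chi,j_\chi)$ is the block number in $addr_\chi$. The selectors of all ports $(\chi,o)$ are the tests $[i'=i_\chi]$ and $[j'=j_\chi]$. A remote fetch is answered by the state that is tagged with $\alpha_n$ in $reply_n$.

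*Correctness.* These equations create cycles, so we must show that the wires settle. We prove by induction on $c$, and within a processor on $n$, that each fetch settles to the right state. All packets of earlier processors have settled, by the outer induction. The addresses $\alpha_1,\dots,\alpha_n$ have settled, by the inner induction. Hence so has $use_{n',\chi}$ for every $\chi$ and every $n'\le n$.

If fetch $n$ is local, then $reply_n$ settles to zero, and the multiplexer supplies the answer.

If it is remote, Lemma 3 gives exactly one $\chi$ with $use_{n,\chi}=1$. Then $busy_{n',\chi}$ settles to 1 for every $n'\ge n$, whatever happens to later fetches. So every term of $addr_\chi$ with index greater than $n$ settles to zero. Thus $addr_\chi$ settles to the address that first claimed $\chi$, which is $\alpha_n$.

The block of $\alpha_n$ precedes block $c$. By (∗), $out_\chi$ settles to the packet of that block for the bin of $\chi$. So does $reply_n$, since its other terms settle to zero. The address $\alpha_n$ belongs to this bin, so the packet contains $\sigma_{\alpha_n}$. This completes the induction, and the last processor computes $\sigma_{T-1}$.

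*Size.* By Horner's rule, evaluating all hash functions at one address takes $O(b\lambda)$ field operations, each a circuit of size $O(\lambda^2)$. The parts of the ring have the following sizes.

| Part | Size |
|---|---|
| input bits, copies of $G$, local fetches | $O(ab^2\lambda^2)$ |
| hashing the $3b$ fetched and output addresses | $O(b^2\lambda^3)$ |
| greedy rule, $busy$, $addr$, all selectors | $O(b\cdot b\lambda^2\cdot\lambda)$ |
| packets | $O(b\lambda\cdot b\cdot W)$ |
| $out$, $reply$, extraction of answers | $O((a+b)\cdot b\lambda^2\cdot W)$ |
| ports of $C_1$ and $C_2$ | $O(\ell\cdot abW\cdot b\lambda)$ |
| ports of $C_0$ | $O(\ell\cdot ab\lambda^2W\cdot b)$ |

The total is $O(ab^2\lambda^6)$. The ring is written out by nested loops over the stated indices, with constant work per unit of size. In each row of the table of ports, the smaller of $S_p$ and $V_p$ has $b$ members. ∎

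Lemmas 1 and 4 and Theorem 1 combine to give the following.

**Theorem 2.** *Fix a program $M$ and an integer $\kappa\ge3$, and let $w=\kappa\lambda$. From $a$, $b$, a string $y\in\{0,1\}^{ab^2}$ and a good hash family, one can construct a network $D$ and an atom $q$ such that:*

1. *$D$ has size $O(ab^2\lambda^6)$ and conflict degree at most $b$;*
2. *if $M$, run with $w$-bit words on $y$, accepts within $T/(3w)$ steps then $D\vdash+\partial q$, and if it rejects within that many steps then $D\vdash-\partial q$.*

*A single procedure, which takes the text of $M$ as data, performs the construction in $O(ab^2\lambda^6)$ steps with $w$-bit words. The implied constants depend only on $M$ and $\kappa$.*

### 4.2 The Diagonal Argument

We now argue as in the time hierarchy theorem for random access machines [5]. The hash family is placed in the input of the diagonal program, so it is enough that a good family exists.

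**Theorem 3.** *Let $\mathcal A$ be a deterministic word RAM algorithm that correctly solves the inference problem whenever $D$ is a network with $D\vdash+\partial q$ or $D\vdash-\partial q$. There is an $\varepsilon>0$ such that the following holds for all sufficiently large $N$ and all $d$ with*
$$\log^8N\le d\le\sqrt N/\log^3N .$$
*There is such an instance, of size at most $N$ and conflict degree at most $d$, on which $\mathcal A$ takes at least $\varepsilon Nd/\log^7N$ steps.*

*In particular, deterministic inference in networks of size at most $N$ needs $\Omega(N^{3/2}/\log^{10}N)$ steps in the worst case.*

*Proof.* Let $\kappa=\kappa_0+2$, where $\kappa_0$ is the word-length constant of $\mathcal A$. On theories of size at most $T$, a program with words of $w=\kappa\lambda$ bits can simulate $\mathcal A$ with constant overhead. It masks its words and gives $\mathcal A$ the upper half of its memory. Choose a rational $\gamma>0$ so that simulating and counting $\gamma T/w$ steps of $\mathcal A$ takes at most $T/(4w)$ steps.

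Define a program $M^*$ as follows. It expects its input $y$ to begin with self-delimiting descriptions of a program $M$, numbers $a,b$, and a hash family.

1. It builds the instance $(D,q)$ of Theorem 2 for $M$, $\kappa$, $a$, $b$, this family, and the string $y$ itself.
2. It runs $\mathcal A$ on $(D,q)$ for at most $\gamma T/w$ steps.
3. It rejects if $\mathcal A$ has answered "yes", and accepts otherwise.

Let $c_0\ge1$ be such that, for $M=M^*$, the size in Theorem 2 is at most $c_0ab^2\lambda^6$.

Given $N$ and $d$, put $N'=N/(c_0(2\log N)^6)$. Let $b$ be the largest power of two that is at most $\min(d,\sqrt{N'})$. Let $a$ be the largest power of two with $ab^2\le N'$. Then
$$b=\Theta(d),\qquad ab^2=\Theta(N/\log^6N),\qquad N'/2<T\le N^{3/2}.$$
Hence $\lambda=\Theta(\log N)$, $\lambda\le2\log N$ and $b=\Omega(\lambda^8)$. For large $N$ it follows that $c_0ab^2\lambda^6\le\min(N,T)$.

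Let $y$ describe $M^*$, $a$, $b$ and a good family, padded with zeros to length $ab^2$. The descriptions fit, since they have $O(b\lambda^2)$ bits. On this input, step 1 takes $O(ab^2\lambda^6)$ steps. This is $o(T/w)$, because $b=\Omega(\lambda^8)$. Step 2 takes at most $T/(4w)$ steps. So $M^*$ halts within $T/(3w)$ steps.

By Theorem 2, the instance that $M^*$ builds has $D\vdash+\partial q$ if $M^*$ accepts $y$, and $D\vdash-\partial q$ otherwise. So $\mathcal A$ must be correct on it. If $\mathcal A$ answers "yes" within the allotted time, then $M^*$ rejects, and the answer is wrong by Proposition 1. If it answers "no" within that time, then $M^*$ accepts, and the answer is again wrong. Therefore $\mathcal A$ takes more than
$$\gamma T/w=\Omega(ab^2\cdot b/\lambda)=\Omega(Nd/\log^7N)$$
steps. The last assertion is the case $d=\sqrt N/\log^3N$. ∎

The method of [13] is to transform a feature away and then run the linear algorithm. This cannot be done cheaply for specificity.

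**Corollary 1.** *Consider a deterministic word RAM transformation that maps a network and a query to a theory with explicit priorities and a query having the same answer. It needs $\Omega(N^{3/2}/\log^{10}N)$ steps in the worst case, whatever new atoms and rules it uses.*

*Proof.* The size of its output is at most proportional to $N$ plus its running time. By [13], the conclusions of a theory with explicit priorities are computable in time linear in its size. Apply Theorem 3 to the composition. ∎

### 4.3 Upper Bounds

Theorem 3 matches, up to logarithmic factors, the number of bits that a polynomial-time algorithm for the whole logic can be made to use.

**Theorem 4.** *For arbitrary theories of size $N$ and conflict degree $d$, the inference problem can be solved*

1. *in $O(N^2(d+1))$ time, and hence in $O(N^3)$ time;*
2. *in polynomial time, with read-only input and $O(N\min(d+1,\sqrt N))$ bits of working memory.*

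*Proof.* There are at most $N+1$ contexts, and at most $2dN$ ordered pairs of rules with complementary heads.

For part 1, introduce a Boolean variable for each line, for each statement that a rule is applicable or discarded in a context, and for each subformula of the conditions in Section 2.3. The conditions are monotone. They become definite Horn clauses of total size $O(N(d+1))$ for each context. The least model gives the derivable lines, and is computable in linear time [8].

For part 2, we first define the *crowded* atoms. If $d+1\le\sqrt N$, there are none. Otherwise an atom is crowded if it occurs in the heads of more than $\sqrt N$ rules, so at most $\sqrt N$ atoms are crowded. Keep a table $\Sigma$, initially empty, with one bit for each of the following items:

- each line $X:\pm\partial q$ in which the atom of $q$ is crowded;
- the statements "$s$ is applicable in $A(t)$" and "$s$ is discarded in $A(t)$", for each ordered pair $(t,s)$ with complementary heads on an uncrowded atom.

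In either case the table has $O(N\min(d+1,\sqrt N))$ bits. Positions in it can be computed when needed by counting over the input.

For a context $X$, define $L(X)$ by starting from the lines for $X$ recorded in $\Sigma$. Close this set under the rules for $\Delta$, and under the rules for $\partial$ at uncrowded atoms, evaluating $\succ$ and $\nsucc$ from $\Sigma$. One set $L(X)$ can be computed in polynomial time with $O(N)$ bits.

Now repeatedly record in $\Sigma$ any new item that is justified relative to $L=\bigcup_XL(X)$. A statement about $A(t)$ is tested using $L(A(t))$. A line for $X$ is tested by looping over the rules in its condition. This needs only $L(X)$, $L(A(t))$ and $L(A(s))$ at any one time, and these sets are recomputed on demand. The process ends in polynomial time.

By induction, every line in $L$ is derivable. At termination $L$ is closed under all the inference rules. For $\Delta$ this holds by definition. For $\partial$ at a crowded atom, it holds because no further line can be recorded. At an uncrowded atom, every relation $\succ$ or $\nsucc$ that holds relative to $L$ can be read from $\Sigma$, so it has already been used in forming $L(X)$. Thus $L$ is exactly the set of derivable lines, and $L(F)$ answers the query. ∎

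## 5 Discussion

Three features of the hard theories are used in the proof.

- *Recursive specificity.* The outcome of one comparison can depend on comparisons made in other contexts. This lets one unit read what another has computed. The proof does not apply to specificity judged by strict rules alone, or to the path-based pre-emption of [12].

- *Conflicts with many rules on both sides.* A conflict with $d$ rules on each side takes $O(d)$ symbols to write and has $d^2$ implicit priorities. These hold the memory of the simulated machine. Conflict degree $\log^8N$ already forces $\Omega(N\log N)$ time. We prove nothing for constant conflict degree.

- *Cycles.* Both the circuits and the way they read from one another are cyclic. We make no claim about acyclic networks.

Strict rules, defeaters and rules with empty bodies do not occur in the hard theories, so differing treatments of them do not affect the bound.

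Team defeat is not needed either. When the proof of Theorem 1 establishes an atom that is not a fact, at most one opposing rule is undiscarded. When it refutes an atom, at most one supporting rule is undiscarded. The same derivations are therefore valid if a single rule must overcome all its opponents. Since the hard queries are always proved or refuted, Theorem 3 holds for any coherent logic that admits these derivations. This includes any coherent extension with loop detection.

Theorem 4 shows what a larger exponent would involve. Suppose that inference could not be done in time $O(N^{3/2+\delta})$, for some $\delta>0$. Pad instances of size $N$ to $n=\Theta(N^{3/2})$ bits. The padded problem is solvable in polynomial time with $O(n)$ bits of memory, but it would not be solvable in time $O(n^{1+2\delta/3})$ on a word RAM. We know of no problem for which such a separation has been proved. The separation of space from time for multitape Turing machines, due to Hopcroft, Paul and Valiant [9] and made polynomial by Williams [22], does not bound the running time of the space-bounded machine by a polynomial.

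## 6 Conclusion

The linear complexity of propositional defeasible logic does not survive the replacement of listed priorities by defeasible specificity. Deterministic inference then needs $\Omega(N^{3/2}/\log^{10}N)$ time on a word RAM, even for possibly cyclic networks of defeasible links. No deterministic transformation can make those priorities explicit more quickly.

The exponent of the deterministic time complexity lies between $3/2$ and $3$, and we have not determined it. Randomized algorithms, acyclic networks and constant conflict degree also remain open.
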